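# A simple proof of the Härdle–Marron theorem on bootstrap error bars

Claude

*Autonomous unpublished manuscript*

**Abstract.** An elementary proof is given that the wild bootstrap with an oversmoothed pilot approximates the joint distribution of a kernel regression estimate at finitely many neighboring points. The approximation holds almost surely, uniformly in both bandwidths, in every dimension, with two derivatives and three moments. The error variance is assumed positive at the point of interest. The kernel is assumed bounded, Hölder continuous off a small set, and either compactly supported or subject to a tail condition. These conditions are absent from the original statement, and examples show that it is false without them.

*Key words and phrases.* Kernel regression, oversmoothing, uniformity in bandwidth, wild bootstrap.

## 1. Motivation

At the optimal bandwidth, the bias of a kernel smoother is as large as its noise, so error bars must account for both. Härdle and Marron (1991) achieve this by adding wild bootstrap residuals to an oversmoothed pilot estimate. Their coverage claims rest on their Theorem 1, according to which the bootstrap distribution approaches the true one almost surely and uniformly in the two bandwidths. This paper gives a simple and complete proof of that theorem, after a necessary correction of its hypotheses.

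The original argument identifies the limiting mean and covariance of each distribution. It uses a linearization from Härdle and Marron (1985), a quoted bias expansion and Esseen's inequality. It also needs uniform versions of the Cramér–Wold device and of a strong law, which are asserted without proof. Only dimension one is written out, and the proof of the bootstrap half is omitted.

None of these ingredients is needed here. The bias is a linear functional of the regression function, and it suffices to know that this functional is bounded. Its limit is never computed, and the pilot estimate is never differentiated. One application of Bernstein's inequality controls the kernel averages, and the ordinary central limit theorem finishes the proof.

The wild bootstrap goes back to Wu (1986) and, for smoothing problems, to Härdle and Mammen (1993). Cao-Abad (1991) obtained rates for the pointwise approximation. Bühlmann (1998) and Friedrich, Smeekes and Urbain (2020) proved analogues for trends in time series. The closest arguments are those of Ferraty, Van Keilegom and Vieu (2010) and Krebs (2018), who treat a functional covariate at one point along given bandwidth sequences. The idea of comparing the two biases directly, and of discarding the noise of the pilot because its window is wider, is taken from that work. Truncation and dyadic blocking are standard in proofs of uniform consistency; see Mack and Silverman (1982) and Einmahl and Mason (2005). The covering argument in Lemma 3 is that of Devroye and Krzyżak (1989).

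Section 2 states the theorem. Section 3 shows why its hypotheses had to be corrected. Section 4 contains the proof.

## 2. The bootstrap approximation

Let $(X_i,Y_i)$ be independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R$, where $X$ has density $f$ and $E|Y|<\infty$. Put $m(x)=E(Y|X=x)$, $\varepsilon=Y-m(X)$ and $\sigma^2(x)=E(\varepsilon^2|X=x)$. For a bandwidth $s$, write $K_s(u)=s^{-d}K(u/s)$ and, with $0/0=0$,

$$\hat f_s(x)=\frac1n\sum_{i=1}^nK_s(x-X_i),\qquad \hat r_s(x)=\frac1n\sum_{i=1}^nK_s(x-X_i)Y_i,\qquad \hat m_s=\hat r_s/\hat f_s .$$

The bootstrap responses are

$$Y_i^*=\hat m_g(X_i)+\hat\varepsilon_iV_i,\qquad \hat\varepsilon_i=Y_i-\hat m_h(X_i).$$

The $V_i$ are independent of each other and of the data, and equal $(1\mp\sqrt5)/2$ with probabilities $(5\pm\sqrt5)/10$. The proof uses only that they are bounded, with mean 0 and variance 1. Smoothing the $Y_i^*$ with bandwidth $h$ gives $\hat m_h^*$.

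Fix $x_0,c_1,\dots,c_N\in\mathbb R^d$ and let $x_k=x_0+c_kh$. The vectors to be compared have coordinates

$$T_k=\sqrt{nh^d}\,[\hat m_h(x_k)-m(x_k)],\qquad T_k^*=\sqrt{nh^d}\,[\hat m_h^*(x_k)-\hat m_g(x_k)].$$

Probability given the design is written $P^{Y|X}$, and probability given all the data is written $P^*$. The bandwidths $h$ and $g$ range over

$$H_n=[\underline c\,n^{-1/(d+4)},\ \bar c\,n^{-1/(d+4)}],\qquad G_n=[n^{-1/(d+4)+\delta},\ n^{-\delta}],$$

where $0<\underline c<\bar c$, and $\delta>0$ is small enough that $G_n$ is nonempty.

The role of oversmoothing can be seen as follows. The biases of $T$ and $T^*$ are essentially $Lm$ and $L\hat m_g$, for the same linear map $L$. This map has norm $O(1)$ on twice differentiable functions and norm $O(\sqrt{nh^d})$ on bounded functions. Now $\hat m_g-m$ is a smooth function, small together with two derivatives, plus noise of size about $(ng^d)^{-1/2}$. The first bound disposes of the smooth part. The second disposes of the noise, because $g$ is much larger than $h$.

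The first four assumptions are those of Härdle and Marron. Two points implicit in their proof are made explicit: the third moment is absolute, and $\sigma^2(x_0)$ is positive.

ASSUMPTION 1. The functions $m$, $f$ and $\sigma^2$ are of class $C^2$.

ASSUMPTION 2. $K(u)=K(-u)\ge0$, $\ 0<\int K^2<\infty$ and $\int|u|^2K(u)\,du<\infty$.

ASSUMPTION 3. $E(|\varepsilon|^3\,|X=x)$ is bounded in $x$.

ASSUMPTION 4. $f(x_0)>0$ and $\sigma^2(x_0)>0$.

Assumption 2 is unaffected by changing $K$ on a null set, whereas a supremum over bandwidths is not. Two further conditions are therefore imposed.

ASSUMPTION K1. The kernel is bounded, and there are $C$ and $\alpha\in(0,1]$ with the following property. For each $t\in(0,1)$ there is a Borel set $D_t$ of Lebesgue measure at most $Ct^\alpha$ such that $|K(v)-K(u)|\le Ct^\alpha$ whenever $u\notin D_t$ and $|v-u|\le t$.

ASSUMPTION K2. If the support of $K$ is unbounded, then $K$ is bounded away from zero near the origin, $K(u)=o(|u|^{-d-2})$ as $|u|\to\infty$, and one of the following holds:

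(a) outside a bounded set $K$ is $C^2$, with first and second derivatives $o(|u|^{-d-2})$;

(b) $m$ and $f$ are bounded, together with their first and second derivatives.

Both conditions hold, with no further restriction on $(X,Y)$, for every compactly supported Hölder kernel, for uniform kernels on balls and boxes, and for the Gaussian kernel. In particular they cover the quartic and Gaussian kernels used by Härdle and Marron.

THEOREM 1. *Under Assumptions 1–4, K1 and K2, with probability one,*

$$\sup_{h\in H_n}\ \sup_{g\in G_n}\ \sup_{z\in\mathbb R^N}\ \bigl|P^{Y|X}(T<z)-P^*(T^*<z)\bigr|\to0 .$$

Inequalities between vectors are coordinatewise. The conclusion is the original one, with uniformity in $z$ added.

## 3. Examples

The following examples show that none of K1, K2 and $\sigma^2(x_0)>0$ can simply be deleted, even for fixed $z$. It is not claimed that K1 and K2 are the weakest possible conditions. The examples use estimates from Section 4, but play no part in the proof.

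Throughout, $d=N=1$, $x_0=c_1=0$, $\delta<1/10$ and $X$ is standard normal. In the first two examples $m(x)=e^{x^2/4}$, the error is standard normal and independent of $X$, and $h=\underline c\,n^{-1/5}$.

For the kernel $U=1_{[-1,1]}$, Section 4 shows that $\hat m_g(0)\to1$, that $T^*$ is tight, and that $P^{Y|X}(T<0)$ stays away from 1, all uniformly in $g$. We alter $U$ at some nonzero rationals, and choose $g$ so that one ratio $|X_i|/g$ is such a point. Almost surely every other nonzero argument of the kernel is irrational. Thus the only quantity in $T$ or $T^*$ that changes is $\hat m_g(0)$. If it increases by $\Delta_n$ with $n^{2/5}\Delta_n\to\infty$, then $P^*(T^*<0)\to1$ and the conclusion fails.

EXAMPLE 1 (only K1 fails). Put $K(\pm p/q)=q$ for each reduced fraction $p/q\in(0,1)$. For large $n$, some $i$ has $0<|X_i|<\min G_n$ and $Y_i>2$. Choose $g\in G_n$ so that $|X_i|/g$ is a fraction with denominator large enough to make $\hat m_g(0)>2$. Then $\Delta_n\ge1-o(1)$.

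EXAMPLE 2 (only K2 fails). Put $K(\pm2^k)=1/k$ for $k\ge1$. Assumption K1 holds with $\alpha=1/2$: let $D_t$ be the $t$-neighborhood of the points $\pm2^k$, $0\le k\le t^{-1/2}$. Let $i$ maximize $|X_i|$, so that $Y_i=n^{1/2+o(1)}$ almost surely. Choose $g\in G_n$, at most $2\min G_n$, with $|X_i|/g=2^k$. Then $k=O(\log n)$, and $\Delta_n$ is of order $Y_i/(kng)$. Hence $n^{2/5}\Delta_n=n^{1/10-\delta+o(1)}\to\infty$.

EXAMPLE 3 (zero variance). Let $Y=X^2$ and let $K$ be the standard normal density. Then $T$ is a function of the design. Lemmas 1–3, which do not use $\sigma^2(x_0)>0$, give $T=\sqrt{nh^5}+o(1)$. So for $\underline c^{5/2}<z<\bar c^{5/2}$ and large $n$, the probability $P^{Y|X}(T<z)$ jumps between 0 and 1 at some $h_0\in H_n$. For fixed $g$, $T^*$ is continuous in $h$, so the oscillation of $P^*(T^*<z)$ at $h_0$ is at most $P^*(T^*=z)$. This is at most $\gamma=(5+\sqrt5)/10$, because the largest response has nonzero weight and nonzero residual. The supremum over $h$ is therefore at least $(1-\gamma)/2$.

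## 4. Proofs

Take $x_0=0$ and, since rescaling $K$ does not change $\hat m_s$, take $\int K=1$. Put $\lambda=\lambda_n=n^{-1/(d+4)}$, so that

$$h\asymp\lambda,\qquad \sqrt{nh^d}\asymp\lambda^{-2},\qquad \sqrt{ng^d}\ge\lambda^{-2}n^{d\delta/2}. \tag{4.1}$$

The letter $s$ denotes any bandwidth in $[\underline c\lambda,n^{-\delta}]$, an interval containing $H_n$ and $G_n$ for large $n$. Let $B$ be a closed ball centered at 0 on which $f>0$, and let $\|\cdot\|$ be the norm of $C^2(B)$. Call an index $i$ *near* if $X_i\in B$, and *far* otherwise. All $O$ and $o$ statements hold almost surely, uniformly in $h$, $g$, $s$ and $x\in B$.

Let $\chi:\mathbb R^d\to[0,1]$ be smooth, compactly supported and equal to 1 on $2B$. Under K2(b), take $\chi\equiv1$ instead. In either case $m$ and $f$ are bounded where $\chi>0$, and $\chi f$ and $\chi mf$ have bounded continuous derivatives up to order two. The cutoff and the far indices matter only when $K$ has unbounded support.

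Split $\varepsilon_i=\varepsilon_i'+\varepsilon_i''$, where $\varepsilon_i'=\varepsilon_i1\{|\varepsilon_i|\le\lambda^{-3/2}\}$. By Assumption 3,

$$E(|\varepsilon_i''|\,|X_i)\le C\lambda^3,\qquad E(\varepsilon_i''^{\,2}|X_i)\le C\lambda^{3/2}. \tag{4.2}$$

The effect of the large errors is measured by

$$\rho(x)=\frac1n\sum_{j=1}^np(x-X_j)|\varepsilon_j''|,\qquad p(v)=(\lambda+|v|)^{-d}.$$

Since $K(u)\le C(1+|u|)^{-d-2}$, we have $K_s\le Cp$ for every $s$. Finally, let $a_i\in\mathbb R^N$ have coordinates

$$a_{ik}=\sqrt{nh^d}\ \frac{K_h(x_k-X_i)}{n\hat f_h(x_k)} .$$

PROOF OF THEOREM 1. We use three lemmas, which are proved afterwards.

LEMMA 1. *Let $J(u)$ be $K(u)$, a coordinate of $uK(u)$, $|u|^2K(u)$ or $K(u+c_k)K(u+c_l)$, and put $J_s(u)=s^{-d}J(u/s)$. Let $Z_i=\zeta_n(X_i,Y_i)$, with $\zeta_n$ nonrandom, vanish when $\chi(X_i)=0$ and satisfy $|Z_i|\le C\lambda^{-2}$ and $E(Z_i^2|X_i)\le C$. Then*

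$$\frac1n\sum_{i=1}^nJ_s(x-X_i)Z_i-E[J_s(x-X_1)Z_1]=O\Bigl(\frac{\log n}{\sqrt{ns^d}}\Bigr).$$

LEMMA 2. *We have $\hat f_s(x)=f(x)+o(1)$, and there are functions $m_s$, possibly random, with*

$$\|m_s-m\|=o(1),\qquad \hat m_s(x)-m_s(x)=O\Bigl(\frac{\log n}{\sqrt{ns^d}}+\lambda^3+\rho(x)\Bigr).$$

LEMMA 3. *Large errors and far observations are negligible:*

$$\lambda^{-2}\rho(x_k)+\sum_{\rm near}|a_i|\bigl(|\varepsilon_i''|+\rho(X_i)\bigr)=o(1), \tag{4.3}$$

$$\sum_{\rm far}|a_i|\bigl(1+|Y_i|+|m(X_i)|+|\hat m_s(X_i)|\bigr)=o(1). \tag{4.4}$$

The weights are nonnegative, and Lemma 2 gives $\sum_ia_{ik}=\sqrt{nh^d}$ and $\max_i|a_i|=O(\lambda^2)$. Hence $\sum|a_i|^2=O(1)$ and $\sum|a_i|^3=o(1)$. Define

$$(L\varphi)_k=\sum_{\rm near}a_{ik}[\varphi(X_i)-\varphi(x_k)].$$

Then

$$T=Lm+\sum_{\rm near}a_i\varepsilon_i+R,\qquad T^*=L\hat m_g+\sum_{\rm near}a_i\hat\varepsilon_iV_i+R^*, \tag{4.5}$$

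where $R$ and $R^*$ collect the corresponding far terms. Lemma 2 and (4.3) give $\hat m_g(x_k)=O(1)$, so (4.4) shows that $E^{Y|X}|R|$ and $E^*|R^*|$ are $o(1)$.

*The biases agree.* Apply Lemma 1 with $s=h$, $x=x_k$ and $Z_i=1_B(X_i)$. Since $x_k\to0$, we have $(1_Bf)(x_k-hu)=f(x_k)+O(h|u|)$ for all $u$. By Assumption 2, the expectation in the lemma is therefore $O(h)$ for $J=uK$. It is $O(1)$ for $J=|u|^2K$. In both cases the deviation is $O(\lambda^2\log n)=o(h)$. As $h^2\sqrt{nh^d}=O(1)$, it follows that

$$\sum_{\rm near}a_{ik}(X_i-x_k)=O(1),\qquad \sum_{\rm near}a_{ik}|X_i-x_k|^2=O(1).$$

Taylor's formula now gives $|L\varphi|\le O(1)\|\varphi\|$, simultaneously for all $\varphi\in C^2(B)$. Thus $Lm=O(1)$ and $L(m_g-m)=o(1)$. Bounding $L(\hat m_g-m_g)$ term by term with Lemma 2 and (4.3), and then using (4.1), we get

$$L\hat m_g-Lm=O(\lambda^{-2})\Bigl(\frac{\log n}{\sqrt{ng^d}}+\lambda^3\Bigr)+o(1)=o(1). \tag{4.6}$$

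*Residuals may be replaced by truncated errors.* For near $i$, Lemma 2 gives $|\hat\varepsilon_i-\varepsilon_i'|\le o(1)+C(|\varepsilon_i''|+\rho(X_i))$. By (4.3),

$$\Bigl(\sum_{\rm near}|a_i|^2(\hat\varepsilon_i-\varepsilon_i')^2\Bigr)^{1/2}\le o(1)\Bigl(\sum_i|a_i|^2\Bigr)^{1/2}+C\sum_{\rm near}|a_i|\bigl(|\varepsilon_i''|+\rho(X_i)\bigr)=o(1). \tag{4.7}$$

The left side is the $L^2(P^*)$ distance between $\sum_{\rm near}a_i\hat\varepsilon_iV_i$ and $\sum_{\rm near}a_i\varepsilon_i'V_i$.

*The covariances agree.* Let $\xi_i$ be either $\sigma^2(X_i)$ or $\varepsilon_i'^{\,2}$. Apply Lemma 1 with $s=h$, $x=0$, $J(u)=K(u+c_k)K(u+c_l)$ and $Z_i=\lambda^{3/2}1_B(X_i)\xi_i$. This is allowed because $\lambda^{3/2}\varepsilon_i'^{\,2}\le|\varepsilon_i'|$. The result is

$$\hat f_h(x_k)\hat f_h(x_l)\sum_{\rm near}a_{ik}a_{il}\xi_i=\int J(u)\,(1_Bf)(-hu)\,E(\xi_1|X_1=-hu)\,du+O(\lambda^{1/2}\log n).$$

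By (4.2), dominated convergence and Lemma 2, for both choices of $\xi_i$,

$$\sum_{\rm near}a_ia_i^{\mathsf T}\xi_i=\Gamma+o(1),\qquad \Gamma_{kl}=\frac{\sigma^2(0)}{f(0)}\int K(u+c_k)K(u+c_l)\,du. \tag{4.8}$$

*Conclusion.* These estimates hold outside one null set, which does not depend on the bandwidths. Fix a sample sequence outside it, and take arbitrary $h_n\in H_n$ and $g_n\in G_n$.

Lyapunov's theorem states that sums of independent centered vectors converge in law to $N(0,\Gamma)$ if their covariances tend to $\Gamma$ and their summed third absolute moments tend to 0. Apply it to $\sum_{\rm near}a_i\varepsilon_i$ under $P^{Y|X}$ and to $\sum_{\rm near}a_i\varepsilon_i'V_i$ under $P^*$. The covariances are given by (4.8). The summed third moments are $O(\sum|a_i|^3)$ and $O(\lambda^{1/2})\sum_{\rm near}|a_i|^2\varepsilon_i'^{\,2}$, and both tend to 0. By (4.5)–(4.7), both $T-Lm$ and $T^*-Lm$ converge in law to $N(0,\Gamma)$.

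The diagonal of $\Gamma$ is positive, so the limiting distribution function is continuous. By Pólya's theorem [van der Vaart (1998), Lemma 2.11], weak convergence to a continuous distribution function on $\mathbb R^N$ is uniform. The common shift $Lm$ does not affect a supremum over $z$, so

$$\sup_z|P^{Y|X}(T<z)-P^*(T^*<z)|\to0$$

along $(h_n,g_n)$. Choosing $(h_n,g_n)$ to come within $1/n$ of the supremum over bandwidths proves the theorem. □

PROOF OF LEMMA 1. Each $J$ satisfies $|J(u)|\le C(1+|u|)^{-d}$. Put $t=n^{-3/\alpha}$, and let $D$ be the union of $D_t$ and the sets $D_t-c_k$. It has measure $O(n^{-3})$, and

$$|J(v)-J(u)|\le C[n^{-1}+1_D(u)]\qquad\text{if } |v-u|\le t\,\frac{1+|u|}{1+n}. \tag{4.9}$$

For $|u|\le n$ this follows from K1. For $|u|>n$, both values of $J$ are $O(1/n)$.

Choose polynomially many pairs $(x',s')$ in the range of $(x,s)$ so that every $(x,s)$ has one with $|x-x'|$ and $|s-s'|$ at most $ts/(1+n)$. With $u_i=(x'-X_i)/s'$, (4.9) places $J((x-X_i)/s)Z_i$ between the two variables

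$$\psi_i^\pm=J(u_i)Z_i\pm C[n^{-1}+1_D(u_i)]\,|Z_i| .$$

Because $f$ is bounded where $\chi>0$,

$$E(\psi_i^+-\psi_i^-)=O(1/n),\qquad E(\psi_i^\pm)^2=O(s'^d),\qquad |\psi_i^\pm|=O(\lambda^{-2})=O(\sqrt{ns'^d}).$$

Bernstein's inequality states that a sum of independent centered variables, each bounded by $M$ and with total variance $w$, exceeds $y$ in absolute value with probability at most $2\exp\{-y^2/(2w+2My/3)\}$. For $\sum_i(\psi_i^\pm-E\psi_i^\pm)$ and $y=A\sqrt{ns'^d}\log n$ with $A\ge1$, this is at most $2n^{-A/C}$. For large $A$ these bounds are summable over all pairs and all $n$. By the Borel–Cantelli lemma, $\sum_iJ((x-X_i)/s)Z_i$ is eventually within $y+O(1)$ of its mean for every $(x,s)$. Divide by $ns^d$. □

PROOF OF LEMMA 2. Put

$$r_s(x)=\int K(u)\,(\chi mf)(x-su)\,du+\frac1n\sum_{j=1}^nK_s(x-X_j)[1-\chi(X_j)]Y_j .$$

Define $f_s$ in the same way with 1 in place of $m$ and of $Y_j$, and let $m_s=r_s/f_s$.

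The integral tends to $mf$ in $C^2(B)$ by dominated convergence, with the derivatives falling on $\chi mf$. The sum vanishes on $B$ for large $n$ if $K$ has compact support or K2(b) holds. Under K2(a), its terms have $|x-X_j|$ at least the radius of $B$, where $K_s$ and its first two derivatives are uniformly $o(1)$. Since $n^{-1}\sum|Y_j|=O(1)$, the sum tends to 0 in $C^2(B)$. Thus $\|r_s-mf\|=o(1)$. Likewise $\|f_s-f\|=o(1)$, and so $\|m_s-m\|=o(1)$.

Next, $\hat r_s(x)-r_s(x)$ equals $n^{-1}\sum K_s(x-X_j)\chi(X_j)Y_j$ minus its mean. Write $Y_j=[m(X_j)+\varepsilon_j']+\varepsilon_j''$. Lemma 1 handles the first part, with $Z_j=\chi(X_j)[m(X_j)+\varepsilon_j']$. The second part contributes at most $C\rho(x)$ to the average and, by (4.2), $O(\lambda^3)$ to its mean. Lemma 1 with $Z_j=\chi(X_j)$ bounds $\hat f_s-f_s$, and in particular gives $\hat f_s=f+o(1)$. It remains to use the identity

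$$\hat m_s-m_s=\bigl[(\hat r_s-r_s)-m_s(\hat f_s-f_s)\bigr]/\hat f_s .\qquad\square$$

PROOF OF LEMMA 3. Since $x_k=O(\lambda)$, we have $p(x_k-v)\le Cp(v)$. Hence $\rho(x_k)\le C\rho(0)$ and $|a_i|\le C\lambda^{-2}p(X_i)/n$. So (4.3) will follow from

$$S_n:=\rho(0)+\frac1n\sum_{\rm near}p(X_i)\rho(X_i)=o(\lambda^2),$$

a statement that involves no bandwidth. Uniformly on $B$, $Ep(x-X)=O(\log n)$. With (4.2) this gives $ES_n=O(\lambda^3\log^2n)$; the diagonal of the double sum is at most $n^{-1}p(0)\rho(0)=\lambda^4\rho(0)$. For $M\le n<2M$ we have $S_n\le4\bar S_M$, where $\bar S_M$ is $S_{2M}$ with the truncation level lowered to $\lambda_M^{-3/2}$. The same calculation gives $E\bar S_M=O(\lambda_M^3\log^2M)$. The sum of $\lambda_M^{-2}\bar S_M$ over $M=2,4,8,\dots$ therefore has finite mean, and its terms tend to 0 almost surely. This proves (4.3).

If $K$ has compact support, the far weights vanish for large $n$. Otherwise K2 gives $K_h(x_k-X_i)=o(h^2)$, and so $|a_i|=o(1/n)$, uniformly over far $i$. By the strong law for $|Y_i|$ and $|m(X_i)|$, (4.4) follows once we show that $\sum_i|\hat m_s(X_i)|\le C\sum_j|Y_j|$.

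Choose $\kappa,\eta>0$ with $K\ge\kappa$ on $[-\eta,\eta]^d$, and partition $\mathbb R^d$ into cubes $Q$ of side $\eta s$. If $X_i$ lies in a cube containing $n_Q$ design points, then $\sum_jK((X_i-X_j)/s)\ge\kappa n_Q$. Summing cube by cube,

$$\sum_i|\hat m_s(X_i)|\le\frac1\kappa\sum_j|Y_j|\sum_Q\ \sup_{v\in Q}K\Bigl(\frac{v-X_j}{s}\Bigr)\le C\sum_j|Y_j|,$$

because $K(u)\le C(1+|u|)^{-d-2}$. □
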